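\documentclass[a4paper,11pt]{article}
\usepackage[top=3.5cm, bottom=3.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\rms}{\mathrm{rms}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Dropout Tracks Random Gradient Masking in ResNets:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout masks the units of a network in the forward pass, the backward pass and the parameter update. Random Gradient Masking (RaM) masks the update alone. Maass and Chizat proved that the two methods are asymptotically equivalent in large ResNets, by constructing an infinite-depth training dynamics and showing that each method converges to it. We give a short proof of their main theorem that needs no limit model. The passes of RaM do not depend on the current mask, so they solve the dropout equations up to a residual that is linear in that mask. Hoeffding's inequality bounds the residual and Gr\"onwall's lemma does the rest. The resulting bound is also sharper: it has the optimal order $N^{-1/2}$, where $N$ is the number of independent mask vectors drawn at each step, with no depth-discretization term and no smallness condition.
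\end{abstract}

\section{Introduction}

Training with dropout~\cite{Sri14} means switching off a random set of units at every step and differentiating the loss of the network that remains. The mask then acts twice: it decides which units are updated, and it perturbs the signals from which their updates are computed. Random Gradient Masking (RaM) keeps the first action and discards the second. Comparing the two methods therefore tells us which part of dropout matters in a large network.

\paragraph{Dropout and RaM at large scale.}
Chizat, Marion and Yesbay~\cite{CMY25} showed that, at a fixed keep rate and learning rate, the two methods agree in infinitely wide two-layer networks. Maass and Chizat~\cite[Theorem~3.1]{MC26} proved a quantitative equivalence for ResNets of depth $L$ and hidden width $M$. Their proof, the only one we know of, passes through a third dynamics, driven by a Mean ODE. They show that it is well posed, that its parameters stay Lipschitz in the depth variable, and that their tails stay subgaussian. A stochastic approximation lemma and propagation of chaos then show that dropout and RaM both approach it. The limit does not appear in the statement of the equivalence, which suggests a question:
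\begin{center}
\emph{Can the two finite networks be compared directly?}
\end{center}

\paragraph{Contributions.}
We show that they can, by taking RaM itself as the reference trajectory. Once we condition on the past, the parameters and both passes of RaM are fixed, while the current mask is still centered. Inserting this mask into the RaM passes creates a sum of independent, bounded, centered vectors, however correlated the units have become. The proof thus comes down to two deterministic Gr\"onwall estimates and Hoeffding's inequality for vectors. It involves no differential equation, no regularity in depth, no propagation of tails and no independence between trained units, and it uses no result from~\cite{MC26} or~\cite{Chi25}.

We obtain the main theorem of~\cite{MC26} for all three masking patterns, and we remove from it the term $1/L$, the factor $\sqrt{\log L}$ for depth-shared masks, and the requirement that the bound be small. The longer route of~\cite{MC26} also identifies the limit, shows that it is the same for all patterns, and extends to a lazy regime. These are separate theorems there, and we do not reprove them.

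\paragraph{Organization.}
Section~\ref{sec:setup} defines the two dynamics. Section~\ref{sec:main} states the result (Theorem~\ref{thm:main}), deduces the bound of~\cite{MC26} and describes the comparison. Section~\ref{sec:sharp} gives two examples on sharpness. The complete proof is in Appendix~\ref{app:proof}.

\subsection{Other related work}

\paragraph{Large-scale limits of ResNets.}
The analysis in~\cite{MC26} builds on Chizat's work~\cite{Chi25} on ResNets without dropout, which was extended to large embedding dimension in~\cite{CCM26}. From~\cite{Chi25} and~\cite[Lemma~A.6]{MC26} we keep the splitting of an error into a Lipschitz part and a noise evaluated on a reference trajectory, with the noise summed over layers before its norm is taken. We also keep the order of the estimates: forward pass, backward pass, parameters. Such splittings are classical in stochastic approximation~\cite{Ben99} and in coupling arguments for particle systems~\cite{Szn91}. Our change is the choice of the reference.

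\paragraph{Dropout as a random batch method.}
\'Alvarez-L\'opez and Hern\'andez~\cite{AH25} compare a masked neural ODE of finite width directly with its unmasked version. For deterministic parameters they prove a mean-square error proportional to the resampling interval, and they deduce that the training objectives are close. This is the closest precedent for our estimate of a single forward pass. Their results concern trajectories, objectives and near-minimizers, whereas we need to follow the iterates of two training algorithms.

\section{Setup}\label{sec:setup}
\subsection{The two training dynamics}

We work in the setting of~\cite[Theorem~3.1]{MC26}, where the scaling factor $\alpha$ of that paper equals $1$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\odot$ the entrywise product. For an array $X=(X^{j,\ell})$ indexed by $j\in[1:M]$ and $\ell\in[1:L]$, we put $\|X\|_{\rms}^2=\frac1{LM}\sum_{j,\ell}\|X^{j,\ell}\|^2$.

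\paragraph{Masked ResNets.}
A unit is a map $\phi:\R^p\times\R^D\to\R^D$. For a multiplier $m\in\R^D$, define
\begin{gather*}
f^h(z,h;m)=m\odot\phi(z,h),\\
f^b(z,h,b;m)=D_2\phi(z,h)^\top(m\odot b),\qquad
f^z(z,h,b;m)=D_1\phi(z,h)^\top(m\odot b).
\end{gather*}
All three maps are linear in $m$. Fix data $(x_i,y_i)_{i=1}^n$ in $\R^D\times\R^D$. Given parameters $Z^{j,\ell}\in\R^p$ and a mask with entries $\zeta^{j,\ell}\in\R^D$, the forward and backward passes on sample $i$ are
\begin{align}
h_i^0&=x_i,&
h_i^\ell&=h_i^{\ell-1}+\frac1{LM}\sum_{j=1}^M f^h(Z^{j,\ell},h_i^{\ell-1};1+\zeta^{j,\ell}),\label{eq:forward}\\
b_i^L&=\nabla_1\loss(h_i^L,y_i),&
b_i^{\ell-1}&=b_i^\ell+\frac1{LM}\sum_{j=1}^M f^b(Z^{j,\ell},h_i^{\ell-1},b_i^\ell;1+\zeta^{j,\ell}).\label{eq:backward}
\end{align}

\paragraph{Masking patterns.}
The masks $\zeta_0,\zeta_1,\dots$ used at successive steps are independent of one another and of the initialization. Each vector $\zeta_t^{j,\ell}$ is centered and satisfies $\|\zeta_t^{j,\ell}\|_\infty\le B_\zeta$. Its $D$ coordinates may be dependent. One mask is made of $N$ i.i.d.\ vectors, arranged in one of three ways:
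\begin{itemize}
\item (independent) one vector for each pair $(j,\ell)$, so $N=LM$;
\item (width-shared) one vector for each $\ell$, used for all $j$, so $N=L$;
\item (depth-shared) one vector for each $j$, used for all $\ell$, so $N=M$.
\end{itemize}
The second pattern includes stochastic depth~\cite{Hua16}.

\paragraph{GD-Dropout and GD-RaM.}
Both dynamics start from the same array $Z_0$, whose entries are i.i.d.\ with law $\mu_0$. Both use the same masks and, with learning rate $\tau>0$, the update
\begin{equation}\label{eq:update}
Z_{t+1}^{j,\ell}=Z_t^{j,\ell}-\frac\tau n\sum_{i=1}^n f^z(Z_t^{j,\ell},h_{t,i}^{\ell-1},b_{t,i}^\ell;1+\zeta_t^{j,\ell}).
\end{equation}
In GD-Dropout, written $(\hat Z,\hat h,\hat b)$, the passes at step $t$ are~\eqref{eq:forward}--\eqref{eq:backward} with parameters $\hat Z_t$ and mask $\zeta_t$. In GD-RaM, written $(\tilde Z,\tilde h,\tilde b)$, they are computed with parameters $\tilde Z_t$ and mask $0$.

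\section{Main result}\label{sec:main}

Our hypotheses are those of~\cite{MC26}.

\begin{assumption}[Regularity]\label{ass:reg}
For some $B>0$ and all $i\in[1:n]$:
\begin{enumerate}
\item the maps $\phi$ and $\loss(\cdot,y_i)$ are differentiable, and $\phi$, $D\phi$ and $\nabla_1\loss(\cdot,y_i)$ are $B$-Lipschitz;
\item the vectors $\phi(0,0)$, $x_i$ and $\nabla_1\loss(0,y_i)$ have norm at most $B$.
\end{enumerate}
\end{assumption}

The law $\mu_0$ is subgaussian with variance proxy at most $B$. Writing $\bar z$ for its mean, this means that for $Z\sim\mu_0$,
\begin{equation}\label{eq:subg}
\E\, e^{\langle v,Z-\bar z\rangle}\le e^{B\|v\|^2/2}\qquad\text{for all }v\in\R^p.
\end{equation}
We measure the scale of the initialization by $\kappa:=\sqrt{8(\|\bar z\|^2+pB)}$.

\subsection{Equivalence at every depth and width}

The distances between the two dynamics at step $t$ are
\[
\Delta_t^Z=\max_{j,\ell}\|\hat Z_t^{j,\ell}-\tilde Z_t^{j,\ell}\|,\qquad
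\Delta_t^h=\max_{i,\ell}\|\hat h_{t,i}^\ell-\tilde h_{t,i}^\ell\|,\qquad
\Delta_t^b=\max_{i,\ell}\|\hat b_{t,i}^\ell-\tilde b_{t,i}^\ell\|,
\]
where $\ell\in[0:L]$ in the last two. Let $\Delta_{\le k}=\max_{0\le t\le k}\max\{\Delta_t^Z,\Delta_t^h,\Delta_t^b\}$.

\begin{theorem}[Dropout tracks RaM]\label{thm:main}
Suppose that Assumption~\ref{ass:reg} and~\eqref{eq:subg} hold, and let $k\ge1$. There is a constant $c>0$, depending only on $B$, $B_\zeta$, $\kappa$ and $k\tau$, such that for each masking pattern, all $L,M\ge1$ and all $\delta\in(0,1)$,
\[
\Delta_{\le k}\le c\,\frac{1+\sqrt{\log(kn/\delta)}}{\sqrt N}
\qquad\text{with probability at least }1-\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The bound of Maass and Chizat follows at once.

\begin{corollary}[{\cite[Theorem~3.1]{MC26}}]\label{cor:MC}
Let $\beta$ equal $1$, $\sqrt M$ or $\sqrt{L\log L}$ for independent, width-shared or depth-shared masks respectively. In the setting of Theorem~\ref{thm:main}, put $c_1=2c$ and $c_2=c$. Then
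\[
\Delta_{\le k}\le c_1\Big(\frac1L+\beta\,\frac{1+\sqrt{\log(kn/\delta)}}{\sqrt{LM}}\Big)
\]
holds with probability at least $1-\delta$ whenever its right-hand side is below $c_2$.
\end{corollary}
\begin{proof}
The condition excludes $L=1$. For $L\ge2$ we have $\beta/\sqrt{LM}\ge1/(2\sqrt N)$ in all three cases.
\end{proof}

Three remarks complete the comparison with~\cite{MC26}.
\begin{itemize}
\item (Constants) The constants in~\cite{MC26} are listed as depending on $B$, $B_\zeta$, $D$ and $k\tau$. The proof there uses two conventions: the first moment of $\mu_0$ is at most $B$ (Lemma~A.2 there), and $p$ is a dimensional constant counted with $D$ (the factor $\sqrt p$ of Lemma~A.3 there is absorbed in Lemma~A.5). Under these conventions $\kappa^2\le8(B^2+pB)$, and our constants have the same dependence. Section~\ref{sec:sharp} shows that the statement is false if either convention is dropped.
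\item (Fixed depth) For independent or depth-shared masks, Theorem~\ref{thm:main} gives the equivalence as $M\to\infty$, uniformly in $L$. The depth may stay fixed or grow arbitrarily fast.
\item (Other initializations) The law of $Z_0$ is used only to bound $\|Z_0\|_{\rms}$. The same proof covers any deterministic initialization with $\|Z_0\|_{\rms}\le\kappa$, such as a pretrained network.
\end{itemize}

\subsection{RaM as an approximate solution of the dropout equations}\label{sec:idea}

Substitute the RaM parameters and passes into~\eqref{eq:forward}--\eqref{eq:backward} with the mask $\zeta_t$. By linearity in the multiplier, unit $(j,\ell)$ contributes the extra terms
\begin{equation}\label{eq:residual}
X_{t,i}^{j,\ell}=f^h(\tilde Z_t^{j,\ell},\tilde h_{t,i}^{\ell-1};\zeta_t^{j,\ell}),\qquad
Y_{t,i}^{j,\ell}=f^b(\tilde Z_t^{j,\ell},\tilde h_{t,i}^{\ell-1},\tilde b_{t,i}^\ell;\zeta_t^{j,\ell}).
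\end{equation}
We measure them by their partial sums over layers, and define the \emph{residual} $\varepsilon$ by
\begin{equation}\label{eq:eps}
S(X)=\max_{\ell\le L}\Big\|\frac1{LM}\sum_{s=1}^{\ell}\sum_{j=1}^M X^{j,s}\Big\|,\qquad
\varepsilon=\max_{0\le t\le k}\,\max_{i\le n}\,\max\{S(X_{t,i}),S(Y_{t,i})\}.
\end{equation}
For every realization of the masks, both dynamics stay bounded in terms of $\|Z_0\|_{\rms}$ (Lemma~\ref{lem:bound}), and their distance is at most a multiple of $\varepsilon$ (Lemma~\ref{lem:compare}). In~\eqref{eq:residual}, the arguments before the semicolon are determined before $\zeta_t$ is drawn, so $\varepsilon$ is of order $N^{-1/2}$ (Lemma~\ref{lem:noise}).

The dropout backward pass $\hat b_t$ does depend on $\zeta_t$, which is why dropout gradients are biased. This causes no difficulty, because the dropout variables enter only the deterministic estimates.

\section{Sharpness}\label{sec:sharp}

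Take $D=n=k=1$, $x_1=y_1=0$, the loss $\frac12(h-y)^2$, and $\phi(z,h)=\psi(z):=\sqrt{1+\|z\|^2}-1$. Assumption~\ref{ass:reg} holds with $B=1$ for every $p$. Let the masks be uniform signs, which is dropout with keep rate $1/2$, and let $\delta=1/4$. Then
\begin{equation}\label{eq:example}
\Delta_0^h\ge\Big|\frac1{LM}\sum_{j,\ell}\zeta_0^{j,\ell}\,\psi(Z_0^{j,\ell})\Big|.
\end{equation}

\begin{example}[The rate and the mean]
Let $\mu_0$ be the point mass at $\bar z\ne0$. For each pattern, the right-hand side of~\eqref{eq:example} is $\psi(\bar z)$ times the absolute value of an average of $N$ independent signs. By the central limit theorem, it exceeds $\psi(\bar z)/\sqrt N$ with probability at least $0.3$ when $N$ is large. So the rate $N^{-1/2}$ is optimal, and $c$ must grow with $\|\bar z\|$. Taking independent masks, $M=1$ and $L\to\infty$ shows the same for any admissible $c_1$ in Corollary~\ref{cor:MC}.
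\end{example}

\begin{example}[The parameter dimension]
Take independent masks, $M=1$ and $p=L^2$. Let $Z\sim\mu_0$ be uniform on $\{\pm1\}^p$ with probability $1/L$, and zero otherwise. This law is centered, has first moment $1$, and satisfies~\eqref{eq:subg} with $B=1$. With probability $(1-1/L)^{L-1}\ge1/e$, exactly one unit is nonzero, and then~\eqref{eq:example} gives $\Delta_0^h\ge1-1/L$. Hence no bound that vanishes as $L\to\infty$ can be uniform in $p$.
\end{example}

\section{Conclusion}

The equivalence of dropout and RaM follows from the averaging of each fresh mask and the stability of the training equations. It does not require the network to approach a limit. Two questions remain outside this argument.
\begin{itemize}
\item Our constant grows quickly with $k\tau$. Under which conditions on the loss do the two methods stay close over long horizons?
\item Like~\cite[Theorem~3.1]{MC26}, we assume that $\phi$ and $D\phi$ are globally Lipschitz, which excludes two-layer perceptron blocks. Can a direct comparison give, for such blocks, the dependence on $D$ predicted in~\cite[Section~3.4]{MC26}?
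\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Put $K=B(1+B_\zeta)$. For $\|m\|_\infty\le1+B_\zeta$ and $g\in\{f^b,f^z\}$, Assumption~\ref{ass:reg} gives
\begin{equation}\label{eq:growth}
\|f^h(z,h;m)\|\le K(1+\|z\|+\|h\|),\qquad \|g(z,h,b;m)\|\le K\|b\|,
\end{equation}
and
\begin{equation}\label{eq:lip}
\begin{aligned}
\|f^h(z,h;m)-f^h(z',h';m)\|&\le K(\|z-z'\|+\|h-h'\|),\\
\|g(z,h,b;m)-g(z',h',b';m)\|&\le K\|b-b'\|+K\|b'\|(\|z-z'\|+\|h-h'\|).
\end{aligned}
\end{equation}
We use Gr\"onwall's lemma in the following form, which holds by induction for $a\ge0$:
\begin{equation}\label{eq:gronwall}
u_\ell\le a+\frac KL\sum_{s=0}^{\ell-1}u_s\ \text{ for all }\ell\in[0:L]
\quad\Longrightarrow\quad
u_\ell\le a\Big(1+\frac KL\Big)^{\ell}\le ae^K.
\end{equation}

\subsection{Deterministic properties of the two dynamics}

The two lemmas of this subsection hold for every $Z_0$ and every sequence of masks bounded by $B_\zeta$. We omit the indices $t$ and $i$ within a single pass.

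\begin{lemma}[Boundedness]\label{lem:bound}
Let $r_0=1+\|Z_0\|_{\rms}$. There is a constant $C$, depending only on $B$, $B_\zeta$ and $k\tau$, such that in either dynamics, for all $t\le k$ and all $i,j,\ell$,
\[
\max\big\{1+\|Z_t\|_{\rms},\ \|h_{t,i}^\ell\|,\ \|b_{t,i}^\ell\|,\ \|Z_t^{j,\ell}-Z_0^{j,\ell}\|\big\}\le Cr_0.
\]
\end{lemma}
\begin{proof}
Let $r_t=1+\|Z_t\|_{\rms}$. By~\eqref{eq:forward}, \eqref{eq:growth} and Cauchy--Schwarz,
\[
\|h^\ell\|\le B+Kr_t+\frac KL\sum_{s<\ell}\|h^s\|,
\]
so $\|h^\ell\|\le e^K(B+Kr_t)$ by~\eqref{eq:gronwall}. Next, $\|b^L\|\le B(1+\|h^L\|)$ and $\|b^{\ell-1}\|\le(1+K/L)\|b^\ell\|$. Both passes are therefore bounded by $C_0r_t$, where $C_0$ depends only on $B$ and $B_\zeta$. By~\eqref{eq:update} and~\eqref{eq:growth}, each unit moves by at most $\tau KC_0r_t$ at step $t$. Thus $r_{t+1}\le(1+\tau KC_0)r_t$, and $r_t\le e^{KC_0k\tau}r_0$ for $t\le k$. This bounds the first three quantities. Adding up at most $k$ moves bounds the fourth.
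\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that $\|\tilde b_{t,i}^\ell\|\le R$ for all $t\le k$ and all $i,\ell$. Then $\Delta_{\le k}\le C_R\,\varepsilon$, where $\varepsilon$ is given by~\eqref{eq:eps} and $C_R$ depends only on $B$, $B_\zeta$, $k\tau$ and $R$.
\end{lemma}
\begin{proof}
Subtract the two forward passes, writing the RaM multiplier as $1=(1+\zeta^{j,s})-\zeta^{j,s}$:
\[
\hat h^\ell-\tilde h^\ell=\frac1{LM}\sum_{s=1}^\ell\sum_{j=1}^M
\Big[f^h(\hat Z^{j,s},\hat h^{s-1};1+\zeta^{j,s})-f^h(\tilde Z^{j,s},\tilde h^{s-1};1+\zeta^{j,s})+X^{j,s}\Big].
\]
In the same way, $\hat b^\ell-\tilde b^\ell$ equals $\hat b^L-\tilde b^L$ plus
\[
\frac1{LM}\sum_{s=\ell+1}^L\sum_{j=1}^M
\Big[f^b(\hat Z^{j,s},\hat h^{s-1},\hat b^s;1+\zeta^{j,s})-f^b(\tilde Z^{j,s},\tilde h^{s-1},\tilde b^s;1+\zeta^{j,s})+Y^{j,s}\Big].
\]
The $X$ terms contribute at most $\varepsilon$ in norm. The $Y$ terms form a difference of two partial sums and contribute at most $2\varepsilon$. Also $\|\hat b^L-\tilde b^L\|\le B\Delta_t^h$. So~\eqref{eq:lip} gives
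\begin{align*}
\|\hat h^\ell-\tilde h^\ell\|&\le\varepsilon+K\Delta_t^Z+\frac KL\sum_{s<\ell}\|\hat h^s-\tilde h^s\|,\\
\|\hat b^\ell-\tilde b^\ell\|&\le2\varepsilon+B\Delta_t^h+KR(\Delta_t^Z+\Delta_t^h)+\frac KL\sum_{s>\ell}\|\hat b^s-\tilde b^s\|.
\end{align*}
Apply~\eqref{eq:gronwall} to the first line, and then to the second with the layers reversed. For a constant $C_1$ depending only on $B$, $B_\zeta$ and $R$, we get
\begin{equation}\label{eq:passes}
\Delta_t^h+\Delta_t^b\le C_1(\Delta_t^Z+\varepsilon),\qquad t\le k.
\end{equation}
The two updates~\eqref{eq:update} use the same multiplier. Hence~\eqref{eq:lip} and~\eqref{eq:passes} yield
\[
\Delta_{t+1}^Z\le\Delta_t^Z+\tau K\big(\Delta_t^b+R\Delta_t^Z+R\Delta_t^h\big)\le\Delta_t^Z+\tau C_2(\Delta_t^Z+\varepsilon),
\]
with $C_2=K(1+R)(1+C_1)$. Since $\Delta_0^Z=0$, it follows that $\Delta_t^Z+\varepsilon\le(1+\tau C_2)^t\varepsilon\le e^{C_2k\tau}\varepsilon$ for $t\le k$. Together with~\eqref{eq:passes}, this proves the lemma.
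\end{proof}

\subsection{Concentration for a single mask}

We use Hoeffding's inequality for vectors, in the maximal form of Pinelis~\cite[Theorem~3.5]{Pin94}. Let $W_1,\dots,W_N$ be independent centered vectors in a Euclidean space, with $\|W_q\|\le w_q$ for constants $w_q$, and let $v>0$ satisfy $\sum_q w_q^2\le v$. Then, for all $\lambda>0$,\footnote{Here is a proof for completeness, using Pinelis's device of the hyperbolic cosine. For fixed $x$, the variable $\|x\|^2+w_q^2+2\langle x,W_q\rangle$ is at least $\|x+W_q\|^2$, lies between $(\|x\|-w_q)^2$ and $(\|x\|+w_q)^2$, and has their midpoint as its mean. For $\gamma>0$, the function $u\mapsto\cosh(\gamma\sqrt u)$ is increasing and convex, so $\E\cosh(\gamma\|x+W_q\|)\le\cosh(\gamma\|x\|)\cosh(\gamma w_q)$. The submartingale $\cosh(\gamma\|W_1+\dots+W_q\|)$ thus has mean at most $e^{\gamma^2v/2}$. Doob's maximal inequality with $\gamma=\sqrt{2\lambda/v}$ gives~\eqref{eq:hoeffding}.}
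\begin{equation}\label{eq:hoeffding}
\P\Big(\max_{q\le N}\|W_1+\dots+W_q\|>\sqrt{2\lambda v}\Big)\le2e^{-\lambda}.
\end{equation}

\begin{lemma}[Averaging of a mask]\label{lem:noise}
Let $\zeta$ be a mask with any of the three patterns, and let each $X^{j,\ell}\in\R^D$ be a deterministic linear function of $\zeta^{j,\ell}$. Suppose that $\|X^{j,\ell}\|\le a_{j,\ell}$, for constants with $\frac1{LM}\sum_{j,\ell}a_{j,\ell}^2\le a^2$, where $a>0$. Then, for all $\lambda>0$,
\[
\P\big(S(X)>a\sqrt{2\lambda/N}\big)\le2e^{-\lambda}.
\]
\end{lemma}
\begin{proof}
In each case we apply~\eqref{eq:hoeffding} with $v=a^2/N$, using one summand for each independent mask vector.
\begin{enumerate}
\item For independent masks, list the vectors $X^{j,\ell}/(LM)$ layer by layer. The sums that define $S(X)$ are among their partial sums.
\item For width-shared masks, take $W_\ell=\frac1{LM}\sum_jX^{j,\ell}$. The partial sums are those that define $S(X)$, and $\|W_\ell\|^2\le\frac1{L^2M}\sum_ja_{j,\ell}^2$ by Cauchy--Schwarz.
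\item For depth-shared masks, take $W_j=\frac1{M\sqrt L}(X^{j,1},\dots,X^{j,L})\in\R^{LD}$. Then $\|W_j\|^2\le\frac1{LM^2}\sum_\ell a_{j,\ell}^2$, and
\[
S(X)\le\frac1L\sum_{\ell}\Big\|\frac1M\sum_jX^{j,\ell}\Big\|
\le\Big(\frac1L\sum_{\ell}\Big\|\frac1M\sum_jX^{j,\ell}\Big\|^2\Big)^{1/2}
=\Big\|\sum_jW_j\Big\|.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Completion of the proof}

Set $\lambda=\log(9kn/\delta)$, and let $r_0$ and $C$ be as in Lemma~\ref{lem:bound}.

\paragraph{Step 1: Control on the initialization.}
Let $Z\sim\mu_0$ and let $G$ be an independent standard Gaussian vector in $\R^p$. Averaging~\eqref{eq:subg} over $v=G/\sqrt{2pB}$ gives
\[
\E\,e^{\|Z-\bar z\|^2/(4pB)}\le\E\,e^{\|G\|^2/(4p)}=\Big(1-\frac1{2p}\Big)^{-p/2}\le\sqrt2.
\]
Since $\|Z\|^2/\kappa^2\le\frac14+\|Z-\bar z\|^2/(4pB)$, we have $\E\,e^{\|Z\|^2/\kappa^2}\le e$. By independence and Markov's inequality, $\sum_{j,\ell}\|Z_0^{j,\ell}\|^2\le\kappa^2(LM+\lambda)$ outside an event of probability at most $e^{-\lambda}$. As $N\le LM$, this implies
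\begin{equation}\label{eq:init}
r_0\le1+\kappa\sqrt{1+\lambda/N}.
\end{equation}

\paragraph{Step 2: Control on the residual.}
Fix $t\le k$ and $i\le n$, and condition on $Z_0,\zeta_0,\dots,\zeta_{t-1}$. This fixes $r_0$ and $\tilde Z_t$. It also fixes $\tilde h_{t,i}$ and $\tilde b_{t,i}$, because RaM computes its passes without a mask. The law of $\zeta_t$ is unchanged. By~\eqref{eq:growth} and Lemma~\ref{lem:bound},
\[
\|X_{t,i}^{j,\ell}\|\le K(1+\|\tilde Z_t^{j,\ell}\|+Cr_0),\qquad\|Y_{t,i}^{j,\ell}\|\le KCr_0.
\]
So Lemma~\ref{lem:noise} applies conditionally to each of the arrays $X_{t,i}$ and $Y_{t,i}$, with $a=2KCr_0$. Take expectations, and then a union bound over these $2(k+1)n$ arrays. Outside an event of probability at most $4(k+1)ne^{-\lambda}$,
\begin{equation}\label{eq:epsbound}
\varepsilon\le2KCr_0\sqrt{2\lambda/N}.
\end{equation}

\paragraph{Step 3: Conclusion.}
Since $1+4(k+1)n\le9kn$, the bounds~\eqref{eq:init} and~\eqref{eq:epsbound} hold together with probability at least $1-\delta$. We work on this event.

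If $\lambda\le N$, then $r_0\le1+2\kappa$. By Lemma~\ref{lem:bound}, we may apply Lemma~\ref{lem:compare} with $R=C(1+2\kappa)$, and we obtain $\Delta_{\le k}\le2KRC_R\sqrt{2\lambda/N}$.

If $\lambda>N$, then $r_0\le(1+2\kappa)\sqrt{\lambda/N}$. The two dynamics share $Z_0$, so Lemma~\ref{lem:bound} alone gives $\Delta_{\le k}\le2Cr_0\le2R\sqrt{\lambda/N}$, with the same $R$.

In both cases $\Delta_{\le k}$ is at most $\sqrt{\lambda/N}$ times a constant depending only on $B$, $B_\zeta$, $\kappa$ and $k\tau$. As $\sqrt\lambda\le2\big(1+\sqrt{\log(kn/\delta)}\big)$, Theorem~\ref{thm:main} follows. \qed

\end{document}
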